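# The Width a Deep Pooling Network Needs to Solve Critical Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how much information a deep network must keep at each scale to decide whether a random $L\times L$ maze at the percolation threshold can be crossed. A layer whose sites represent $r\times r$ blocks needs $\min\{r,\sqrt{\log(L/r)}\}$ bits per site. We construct a network of logarithmic depth that succeeds with these widths. Conversely, if a single layer is narrower by a suitable constant factor, then no weights and no later computation do noticeably better than a constant guess. The lower bound is unconditional and allows skip connections and repeated passes. Hence no local renormalization rule with finitely many states preserves critical crossings, although $k$ bits per site suffice up to size $e^{\Theta(k^2)}$. If the filters do not overlap, the attainable size is only polynomial in $k$.

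## 1 Introduction

Most convolutional networks alternate local processing with pooling, so that each stage describes the input on a coarser grid. This has often been compared with real-space renormalization (Mehta & Schwab, 2014; Koch-Janusz & Ringel, 2018). The comparison suggests that on scale-invariant data one rule of fixed size, applied at every scale, should be enough.

Ringel & de Bem (2018) proposed reachability in critical percolation, which they called Maze-testing, as a setting where deep networks can be analyzed. Their network runs breadth-first search at full resolution and has depth polynomial in $L$. They described two kinds of failure: local malfunctions caused by rare patterns ("bugs"), and minima at which the prediction ignores the input ("neglect"). They asked how far these phenomena extend beyond their example.

Experiments with pooling have since pointed both ways. Bayo et al. (2023) found that a standard residual network misses the spanning cluster. Alvez et al. (2026) trained one coarse-graining rule on sizes up to $64$ and found that it remains accurate at size $1024$. They also reported that it is important for neighboring blocks to exchange information before pooling.

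Existing theory does not decide whether such a rule can work at every size. Classical lower bounds for connectivity concern worst-case images (Minsky & Papert, 1969). Critical crossings are noise sensitive (Benjamini et al., 1999; Schramm & Steif, 2010), which gives statistical-query lower bounds (Li & Mossel, 2025). But noise strikes blindly, whereas a network inspects the maze before choosing what to forget. In the other direction, a bounded amount of information suffices to glue crossings along one fixed cut with fixed accuracy (Schramm & Smirnov, 2011). The closest impossibility theorem we know is for bounded-memory message passing in the broadcast model on trees (Jain et al., 2019).

Here we find the required width at every scale. The width must double with each pooling until it reaches order $\sqrt{\log L}$, and then it may stop growing. Both bounds come from the same rare event: $k$ long paths run side by side with probability $e^{-\Theta(k^2)}$. Every narrower network has bugs at such places. Together these bugs make its features almost independent of the label, so total neglect is asymptotically a *global* minimum of the cost function.

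Sec. 2 defines the task, and Sec. 3 defines the networks and states the results. Sec. 4 constructs a network of optimal width. Sec. 5 shows that narrow networks have bugs, and Sec. 6 that bugs destroy the prediction. The Appendix treats point-to-point mazes.

## 2 Maze-testing from side to side

A maze $I$ is an $L\times L$ array of unit cells, where $L$ is a power of two. Under $\mathbb P$ the cells are independently black with probability $\rho_c$, the site percolation threshold of the square lattice, and white otherwise. Black paths step between cells that share a side. White paths may also step diagonally. By duality, a rectangle has a black left-right crossing exactly when it has no white top-bottom crossing.

The label $f(I)$ is $1$ if the maze has a black left-right crossing, and $0$ otherwise. Distances are in the maximum norm. The constants $c,C>0$ may change between occurrences and are absolute unless stated otherwise. An *arm* is a path of one color crossing an annulus or half-annulus.

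We use the Harris and van den Berg–Kesten (BK) inequalities (Grimmett, 1999), Reimer's inequality (Reimer, 2000), and two standard estimates.

**(P1)** A rectangle of aspect ratio at most $a$ has a crossing of prescribed color and direction with probability at least $c(a)>0$ (Russo, 1981; Kesten, 1982). Hence $\bar f=\mathbb Ef$ is bounded away from $0$ and $1$, and an arm from radius $u$ to radius $v$ has probability at most $C(u/v)^c$.

**(P2)** In a half-plane, the probability of both a black and a white arm from radius $u$ to radius $v$ about a boundary point is at most $Cu/v$. This universal exponent follows from (P1); see Lawler et al. (2002, Appendix A) and Nolin (2008, Theorem 24 and Sec. 8.1). By Reimer's inequality,

$$\mathbb P(\text{three disjoint half-plane arms, not all of one color})\le C(u/v)^{1+c}.\tag{1}$$

**Drawings.** A *drawing* is a finite family of rectangles of aspect ratio at most $20$, each with a color and a direction. Black rectangles must be disjoint from white ones. The drawing is *realized* if every rectangle has the indicated crossing. With $n$ rectangles this event $D$ has probability at least $e^{-Cn}$, by (P1) and Harris.

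A *track* of width $h$ is a chain of $h\times h$ squares of one color, consecutive squares sharing a side. It contributes to a drawing each square in both directions, and each union of two consecutive squares lengthwise. These crossings form a connected set. Realized tracks of one color are connected if they share a square, or if one traverses a square of the other.

By Harris' inequality and Strassen's coupling theorem (Strassen, 1965), some Markov kernel takes $\mathbb P$ to $\mathbb P(\cdot\mid D)$ while only blackening cells of black rectangles and whitening cells of white rectangles. We call this *painting* the drawing. It takes a measure bounded by $a\mathbb P$ to one bounded by $a\mathbb P/\mathbb P(D)$. Applying it to $\mathbb P(\cdot\mid E)$ gives

$$\mathbb P(E\cap D)\ge \mathbb P(E)\,\mathbb P(D)\quad\text{if such recolorings preserve }E.\tag{2}$$

## 3 The architectures and their limits

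For $r$ a power of two, partition the maze into $r\times r$ *blocks*. A layer of *stride* $r$ and *width* $k\ge1$ stores $k$ bits at each block. Thus width means the number of channels times the precision.

In a *pooling network*, each layer keeps or doubles the stride of the preceding one, and the last has stride $L$. Each entry is an arbitrary function of those entries of the preceding layer that lie in its block or within $\sigma$ sites of it. We call $\sigma$ the kernel radius, so $\sigma=0$ means that filters do not overlap. A *pyramid* has one layer at each stride $1,2,4,\dots,L$.

**Theorem 1.** *There is an absolute kernel radius for which, given any $L$ and $0<\varepsilon<1/2$, some pyramid computes $f$ with error probability at most $\varepsilon$ and has widths*

$$k(r)\le C\min\Big\{r,\sqrt{\log\big(L/(\varepsilon r)\big)}\Big\}.$$

*With a common width $k$, error at most $CL^2e^{-ck^2}$ is attainable. In that case one rule, independent of position, scale and $L$, is used between the first layer and the readout.*

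The lower bounds hold in a more general model. A *bottleneck* with parameters $(r,s,k)$ has one unit for each block. A unit sees the cells of the $(2s+1)\times(2s+1)$ blocks centered on its own. The units write bits on a common record, following a finite binary tree. Each node names a unit, which writes a function of the cells it sees and of the record so far. On no branch does a unit write more than $k$ bits. The prediction is any function of the final record $T$.

Each layer of a pyramid is a bottleneck with $s=\sigma$. The model permits unlimited computation above this layer, including global attention. It also permits information to descend and be combined again with fine features, as in stacked U-Nets. Then $k$ counts all bits sent up through stride $r$ per site, and $s$ is the total reach of the finer layers.

We measure the predictive value of $T$ by

$$V=\operatorname{Var}\big(\mathbb E[f\mid T]\big).$$

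Every classifier based on $T$ has error at least $\min\{\bar f,1-\bar f\}-\sqrt V$. Since relative entropy is at most $\chi^2$-divergence, its expected negative log-likelihood improves on the best constant prediction by at most $V/(\bar f(1-\bar f))$.

**Theorem 2.** *For a bottleneck put $R=(s+1)r$ and $m=(s+1)^2k$. If $m\le cR$, then*

$$V\le e^{Cm^2}(R/L)^c.$$

**Theorem 3.** *Suppose that $T$ consists of $k$ bits per block, each a function of that block alone. If $k\le cr$, then*

$$V\le Ck^C(r/L)^c.$$

**Corollary 4.** *Fix $\sigma$, let constants depend on it, and let $L$ be large. Apply $V$ to the output of the network.*

*(a) If one layer of a pyramid has $k\le c\min\{r,\sqrt{\log(L/r)}\}$, then $V\le(r/L)^c$.*

*(b) A pyramid of width $k$ has $V\le L^{-c}$ once $L\ge e^{Ck^2}$. If $\sigma=0$, this holds once $L\ge(2k)^C$.*

*(c) A pooling network with $n$ layers of width $k$ has $V\le L^{-c}$ if $n\sqrt k\le c(\log L)^{5/4}$.*

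*Proof.* Further processing cannot increase $V$, so (a) follows from Theorem 2. For (b), apply Theorems 2 and 3 at the least stride $r\ge Ck$.

For (c), let $n_i$ count the layers of stride $2^i$, including the input. The first layer of stride $2^j$ is a bottleneck with $s_j+1\le C\sum_{i<j}n_i2^{i-j}$. Hence $\sum_j(s_j+1)\le Cn$, and some stride between $L^{1/4}$ and $L^{1/2}$ has $s_j+1\le Cn/\log L$. At that stride $m$ is at most a small multiple of $\sqrt{\log L}$, and $L^{1/4}\le R\le L^{2/3}$. Apply Theorem 2. ∎

Part (a) matches Theorem 1 at every scale.

## 4 An optimal solution: tracking the large clusters

We prove Theorem 1. The network remembers only clusters that are large at the current scale. Its windows overlap, so a long path is visible everywhere as part of a large cluster.

At stride $r\le L/4$, a *window* is a rectangle of blocks in the maze with both sides between $3$ and $6$ blocks. A *cluster* of a window $W$ is a connected component of its black cells. It is *large* if it does not fit in a $2\times2$ square of blocks. A *mark* is a large cluster that touches the perimeter $\partial W$.

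Walk clockwise around $\partial W$ from its top left corner. Write down the marks encountered, with a separator at each block corner, and contract immediate repetitions. Name the marks by order of first appearance. This gives the *word* of $W$. The *summary* of $W$ consists of:

- its word;
- the set of blocks met by each mark;
- for each window $W'\supset W$, the map taking a mark of $W$ to the mark of $W'$ that contains it, or to a blank if there is none.

Each site stores the summaries of the windows whose top left block it is. Blank padding indicates the edge of the maze.

**Lemma 5.** *The summaries at stride $2r\le L/4$ are determined by summaries at stride $r$ within a bounded number of sites, through a rule independent of $r$ and $L$.*

*Proof.* Let $U$ be a window at stride $2r$. For an $r$-block $Q\subset U$, let $W_U(Q)$ consist of the $r$-blocks of $U$ within two steps of $Q$. This is a window at stride $r$.

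Form a graph whose vertices are the pairs $(Q,D)$, where $D$ is a mark of $W_U(Q)$ meeting $Q$. Join $(Q,D)$ to $(Q',D')$ if $Q,Q'$ share a side and $D,D'$ lie in one mark of the window $W_U(Q)\cup W_U(Q')$. The summaries determine this graph. Each of its components lies in one cluster of $U$.

Let $\mathcal C$ be a cluster of $U$ that touches $\partial U$ and is large at stride $r$. For $x\in\mathcal C\cap Q$, the cluster $D_x$ of $x$ in $W_U(Q)$ is a mark. Indeed, either $D_x=\mathcal C$, or $D_x$ reaches the perimeter of that window in a block two steps from $Q$. The same argument applies in the union windows. So adjacent cells of $\mathcal C$ give equal or adjacent vertices, and $\mathcal C$ corresponds to exactly one component.

These components are recognized by having a mark that touches $\partial U$. Their vertices list the blocks met, so we can select those that are large at stride $2r$. Along a side of $Q$ lying on $\partial U$, the word of $U$ is obtained from that of $W_U(Q)$ by deleting and renaming letters.

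Finally, let $U\subset U'$. Map any vertex $(Q,D)$ of a mark of $U$ through the inclusion $W_U(Q)\subset W_{U'}(Q)$. A blank image means that the cluster does not reach $\partial U'$. Any other image identifies its component in the graph of $U'$. ∎

At stride $1$ the summaries are read from the input. At stride $L/4$ the whole maze is a window, and its word gives $f$. It remains to bound the storage. Listing the inclusion maps would cost order $n\log n$ bits for $n$ marks, but planarity removes the logarithm.

**Lemma 6.** *Over all strides, there are at most $C^n$ summaries in which every window involved has at most $n\ge1$ marks.*

*Proof.* Disjoint clusters cannot alternate as $a,b,a,b$ along a perimeter. So a word has at most $2n+24$ letters and describes a non-crossing partition of their positions. There are at most $4^j$ non-crossing partitions of $j$ points. Thus the words, and also the sets of blocks, have at most $C^n$ possibilities.

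Consider $W\subset W'$. Draw the black adjacency graph in the plane, extending it from boundary cells to the midpoints of their perimeter edges. Connectivity in $W'$ depends on the inside of $W$ only through the induced partition of the points on $\partial W$.

A cluster that is not large lies in a $2\times2$ square of blocks. The complement of that square in $W$ is connected and meets every mark. Such a cluster therefore cannot separate two points of marks, and all its perimeter points lie between two consecutive perimeter points of marks. We may thus redraw all these small clusters in a thin collar inside $\partial W$, and extend the points of marks straight across the collar.

On the inner circle of the collar, merge the consecutive ends that belong to one letter of the word. This gives one terminal per letter. Add a terminal on $\partial W'$ at the first appearance of each mark of $W'$. There are $j\le3n+24$ terminals in all. The picture in the annulus between the inner circle and $\partial W'$ partitions them by disjoint connected sets. This partition and the two words determine the inclusion map.

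If no class meets both boundaries of the annulus, we have two non-crossing partitions. Otherwise, cut along a path in one class from an inner to an outer terminal, which leaves a non-crossing partition of $j+2$ points. Hence there are at most $(j^2+1)4^{j+2}$ possibilities. The number of windows $W'\supset W$ is bounded. ∎

The next estimate is due to Aizenman (1997). We include the short proof.

**Lemma 7.** *A window has at most $24r$ marks. It has at least $n$ marks with probability at most $Ce^{-cn^2}$.*

*Proof.* The first bound is the perimeter. Each mark crosses a full row or column of blocks the short way. So one of at most $12$ strips has $j=\lceil n/12\rceil$ disjoint crossings, which requires $j\le6r$.

Fix a small $\epsilon\le1/6$ and let $j$ be large. The strip contains $\lfloor\epsilon j\rfloor$ disjoint slices of width $w=\lfloor r/(\epsilon j)\rfloor\ge1$, each with $j$ disjoint crossings. Divide a long side of a slice into $u\le12\epsilon j+1$ intervals of length at most $w$. By (P1), a crossing starts from a given interval with probability at most some absolute $q<1$. By BK, $j$ disjoint crossings have probability at most $\binom{j+u}{u}q^j\le q^{j/2}$, if $\epsilon$ is small enough. The slices are independent. ∎

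*Proof of Theorem 1.* At stride $r$ allow

$$n(r)=\min\Big\{24r,\Big\lceil C\sqrt{\log(L/(\varepsilon r))}\Big\rceil\Big\}$$

marks per window. By Lemma 6 this takes $O(n(r))$ bits. By Lemma 5 the network is correct unless some window exceeds its allowance. By Lemma 7 the probability of this is at most $\sum_{r\le L/4}(L/r)^2(\varepsilon r/L)^3\le\varepsilon$, for $C$ large. For a common width $k$, allow $\lfloor ck\rfloor$ marks and use the same code at all strides. ∎

## 5 Bottlenecks and the emergence of bugs

A bug will be a local connection that can be open or closed without the record showing which. We show that every narrow bottleneck has such places.

### 5.1 Frames and bugs

Partition the maze into square *tiles* of side $20\ell$, allowing incomplete tiles at its edge. Within a complete tile, use coordinates in units of $\ell$, so that the tile is $[-10,10]^2$. The tile is *framed* if both of the following hold.

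- The two *bars* $[-8,-7]\times[-8,8]$ and $[7,8]\times[-8,8]$ have black vertical crossings.
- Each of the two *strips* $[-8,8]\times[7,8]$ and $[-8,8]\times[-8,-7]$ is crossed lengthwise by a black path in $x\le-5$, followed by a white path in $|x|\le6$, followed by a black path in $x\ge5$. The color changes occur across sides of cells.

Let $z$ indicate a black left-right crossing of $[-8,8]^2$.

**Lemma 8.** *A tile is framed with probability at least $c$. If it is framed and all cells outside $[-5,5]^2$ are fixed, then $f$ is a nondecreasing function of $z$.*

*Proof.* In one strip, ask for white vertical crossings of the squares over $[-6,-5]$ and $[5,6]$. Take the innermost crossing in each, and ask for a white path joining them in the region between them. By (P1) and Harris this has probability at least $c$.

This event and the two crossings are determined by the cells on and between the crossings. The other cells keep their original law. By (P1), with conditional probability at least $c$, black paths from the ends of the strip reach side-neighbors of the two crossings. Treat the second strip independently, and add the bars using (2).

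A frame contains a circuit around $[-5,5]^2$. Its black cells lie in two connected black sets, one at each bar, and $z=1$ exactly when a black path in $[-8,8]^2$ joins these sets. A black crossing of the maze can visit $[-5,5]^2$ only during excursions inside the circuit that begin and end in these sets. An excursion that returns to the same set can be rerouted through that set. An excursion between the two forces $z=1$, and can be rerouted under any other coloring with $z=1$. ∎

The *black ports* are $\{7\le|x|\le10,\ |y|\le1\}$, and the *white ports* are $\{|x|\le1,\ 7\le|y|\le10\}$.

Fix a bottleneck with $R\le\ell$ and a set of cells $A\subset[-5,5]^2$. Write $\theta$ for the coloring of the rest of the tile. The units that see a cell of $A$ are its *observers*. They see nothing outside the tile. A *script* prescribes a bit at every node of the tree where some other unit writes. Given $\theta$ and a script, $T$ is a function of the coloring of $A$.

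**Definition.** A *bug of strength $\eta$* is such a set $A$, together with a set $G$ of colorings $\theta$, with two properties.

**(B1)** We have $\mathbb P(G)\ge\eta$, and every $\theta\in G$ is framed. The set $G$ is preserved by blackening cells in black ports and whitening cells in white ports.

**(B2)** For every $\theta\in G$ and every script,

$$\sum_t\ \min_{\zeta\in\{0,1\}}\mathbb P(T=t,\ z=\zeta\mid\theta)\ge\eta.$$

The following statement is proved in Sec. 6.

**Proposition 9.** *There is an absolute $\ell_0$ such that, if $\ell\ge\max\{\ell_0,R\}$ and every complete tile has a bug of strength $\eta$, then*

$$V\le C\eta^{-2}(\ell/L)^c.$$

### 5.2 Bugs in a general bottleneck

*Proof of Theorem 2.* We embed the set-disjointness problem in a tile and use its classical fooling set (Kushilevitz & Nisan, 1997). Put

$$K=500m,\qquad h=\lceil R/(2K+1)\rceil,\qquad \ell=(2K+1)h.$$

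The hypothesis $1\le m\le cR$ gives $\ell_0\le R\le\ell\le2R$. Let $A=A_1\cup A_2$, where $A_1=[-4,-1]\times[0,1]$ and $A_2=[1,4]\times[0,1]$. No unit sees both parts. There are at most $(22(s+1))^2$ observers, so they write fewer than $K$ bits in total.

**The fixed drawing.** Divide the band $0\le y\le1$ into rows $0,\dots,2K$, each $h$ cells high. Draw the following tracks of width $h$:

- in every even row, a white track over $[-5,5]$;
- in every odd row, black tracks over $[-8,-3]$, $[-2,2]$ and $[3,8]$;
- next to $x=0$, white tracks from row $0$ down to $y=-8$ and from row $2K$ up to $y=8$.

There are $O(K^2)$ rectangles, and painting them preserves a frame. By (2), the tile is framed and the drawing realized with probability $q\ge e^{-CK^2}$.

For $i=1,2$, let $E_i$ be the event that the rectangles meeting $A_i$ are crossed. Let $E_0$ be the event that the tile is framed and all the other rectangles are crossed. Given $\theta$, the events $E_1,E_2$ are independent. Set

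$$G=\{\theta\in E_0:\ \mathbb P(E_1\mid\theta)\,\mathbb P(E_2\mid\theta)\ge q/2\}.$$

Then $q\le\mathbb P(G)+q/2$. Recoloring the ports as in (B1) preserves $E_0$ and does not affect $E_1$ or $E_2$. Thus (B1) holds for $\eta\le q/2$.

**The variable drawing.** For $X\subset\{1,\dots,K\}$, define a drawing in $A_1$ as follows. If $i\in X$, close the gap in row $2i-1$ by a black track over $[-4,-1]$. If $i\notin X$, put a white track of three squares through that gap, joining the two neighboring white rows. Define the mirror-image drawings in $A_2$.

Suppose the fixed drawing is realized, together with those for $X$ in $A_1$ and $X'$ in $A_2$. If $X\cap X'\ne\emptyset$, some row has a black crossing and $z=1$. Otherwise all white rows are joined, and $z=0$.

Fix $\theta\in G$. Let $\mu_X$ be the law of $A_1$ conditioned on $E_1$ and on the drawing for $X$. Define $\mu'_X$ on $A_2$ in the same way. Painting inside $A_i$ shows, as in (2), that each conditioning event has probability at least $\beta=e^{-CK^2}$.

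**Two patterns with one record.** Fix a script. At most $2^{K-1}$ records are possible. Since no unit sees both parts of $A$, the colorings that give a record $t$ form a product set $B_t\times B'_t$. For each $X$ choose $t$ with

$$\mu_X(B_t)\,\mu'_{X^c}(B'_t)\ge2^{-K}.$$

Two distinct sets $X,X'$ receive the same $t$, and we may assume $X\not\subset X'$. The pair $(X,X^c)$ forces $z=0$, while $(X,(X')^c)$ forces $z=1$. Each of the factors involved is at least $2^{-K}$. Hence

$$\mathbb P(T=t,\ z=\zeta\mid\theta)\ge\beta^24^{-K}\qquad(\zeta=0,1).$$

We have a bug of strength $e^{-Cm^2}$, and Proposition 9 applies. ∎

### 5.3 Bugs when the filters do not overlap

Without overlap a unit does not know which part of its boundary matters. This produces far more frequent bugs.

*Proof of Theorem 3.* Take $\ell=r$ and align the tiles with the blocks. Let $A=[-1,0]\times[0,1]$, a single block, and let $T_A$ be its message. Put $K=\lceil C_2k\rceil$, with $C_2$ chosen below. The hypothesis gives $\ell\ge\ell_0$ and $h=\lfloor r/(7K)\rfloor\ge1$.

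Place $K$ disjoint squares of side $7h$ inside $A$ along its right side. Their colorings are independent, so their mutual informations with $T_A$ sum to at most $k$ bits. Choose a square $Q$ with information at most $k/K$. By Pinsker's inequality, the law of $(T_A,I_Q)$ is within $\sqrt{2k/K}$, in $\ell^1$, of the product of its marginals.

Divide $Q$ into $7\times7$ squares. In its rightmost column, start tracks in rows $1,3,5,7$ from the top, colored black, white, black, white. Lead them out to the right and fan them out, doubling their widths at successive dyadic distances from $Q$. Then lead them around $A$ to the midpoints of the left, top, right and bottom sides of $[-8,8]^2$, respectively, leaving $[-5,5]^2$ only along the axes. This drawing has $O(\log K)$ rectangles. A bounded number of them meet $A$, and they meet it only in $Q$.

Let $E_1$ be the event that the rectangles meeting $A$ are crossed. Let $E_0$ be the event that the tile is framed and the others are crossed. By (2), $\mathbb P(E_0)\ge cK^{-C}$ and $\mathbb P(E_1\mid E_0)\ge\mathbb P(E_1)\ge c$. Therefore

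$$G=\{\theta\in E_0:\ \mathbb P(E_1\mid\theta)\ge\mathbb P(E_1)/2\}$$

satisfies (B1) with $\eta=cK^{-C}$.

Inside $Q$, a U-shaped track of boundedly many squares can join either the two black ends or the two white ends. So for $\theta\in G$ there are disjoint sets $S_0,S_1$ of colorings of $Q$ that force $z=0$ and $z=1$. By (2), each has probability at least some absolute $c_0>0$. For $C_2$ large,

$$\sum_t\min_\zeta\mathbb P(T_A=t,\ I_Q\in S_\zeta)\ge c_0-\sqrt{2k/K}\ge c_0/2.$$

Given a script, $T$ is a function of $T_A$, so (B2) holds. Apply Proposition 9 with $\eta=ck^{-C}$. ∎

## 6 Effects of bugs on the prediction

We prove Proposition 9 in three steps. First we replace the network by independent erasures. Next we show that a bug can take over the role of any pivotal tile. Finally we combine this with noise sensitivity. Put $N=L/\ell$, which we may assume is large.

### 6.1 From a network to independent erasures

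Let $J\ge1$ be an integer, to be chosen later. Declare each complete tile *active* independently with probability $a=9^{-J-1}$. Given the maze, independently *erase* each active tile with $\theta\in G$ and $z=\zeta$ with probability $\eta/\mathbb P(z=\zeta\mid\theta)$. By (B2) this number is at most $1$.

For each tile $b$, let $Y_b$ reveal its activity, its erasure status and all its cells, except that $A_b$ is withheld if $b$ is erased. The pairs $(I_b,Y_b)$ are independent. An active tile with a given $\theta\in G$ is erased with probability $2\eta$. Given $Y$, the erased bits $z_b$ are independent and uniform. Put $F=\mathbb E[f\mid Y]$.

**Lemma 10.** $V\le\operatorname{Var}F$.

The proof uses the coupling of interactive systems of Maurer et al. (2007) and Lanzenberger & Maurer (2020), which we derive in the form needed.

*Proof.* Let $\mathcal B$ be the set of active tiles with $\theta_b\in G_b$. Condition on the activities and on all cells outside the sets $A_b$, $b\in\mathcal B$. This information is part of $Y$, and adding it to $T$ can only increase $V$. By Lemma 8, $f$ is now a function of $(z_b)_{b\in\mathcal B}$. Units that observe none of these sets act deterministically, so delete their impossible branches from the tree.

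A *$b$-flow* is a nonnegative function $q$ on the nodes with the following property. At a node where an observer of $b$ writes, $q$ is the sum of its values at the children. At any other internal node, $q$ equals its value at each child. If each $q_b$ is a $b$-flow, induction on the tree gives

$$\sum_{\text{leaves }t}\ \prod_bq_b(t)=\prod_bq_b(\text{root}).\tag{3}$$

Let $p_{b,\zeta}(t)$ be the probability that $z_b=\zeta$ and that the coloring of $A_b$ agrees with all bits written by its observers on the way to $t$. This is a $b$-flow. The joint law of $T$ and $(z_b)$ is $\prod_bp_{b,z_b}(t)$.

Define $v_b=\min_\zeta p_{b,\zeta}$ at the leaves. Extend it upward by sums where observers of $b$ write, and by minima elsewhere. Then $v_b\le p_{b,\zeta}$ everywhere. Choosing minimizing children defines a script, so $v_b(\text{root})\ge\eta$ by (B2).

Now start with the value $\eta$ at the root. Split it in proportion to $v_b$ where observers of $b$ write, and copy it elsewhere. This gives a $b$-flow $q_b\le v_b$, so $p_{b,\zeta}-q_b$ is also a $b$-flow. Introduce bits $e_b$ by giving $(t,z,e)$ the probability

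$$\prod_{b:\,e_b=1}q_b(t)\ \prod_{b:\,e_b=0}\big(p_{b,z_b}(t)-q_b(t)\big).$$

Summing over $e$ recovers the law of $(T,z)$. By (3), $(z,e)$ has the same law as the bits and erasure indicators that define $Y$. Moreover, given $T$, $e$ and the bits with $e_b=0$, the remaining bits are independent and uniform. So the conditional mean of $f$ given $T$ is a conditional expectation of a variable distributed as $F$. Jensen's inequality finishes the proof. ∎

Call the bug in $b$ *pivotal* if $\theta_b\in G_b$ and $f=z_b$ for every coloring of $A_b$. Let $\iota_b$ be the probability of this event given $Y$ when $b$ is erased, and $0$ otherwise. Given $Y$, the label is a monotone function of uniform bits, with first-level Fourier coefficients $\iota_b/2$ and variance at most $1/4$. Hence

$$\sum_b\iota_b^2\le1.\tag{4}$$

### 6.2 Rewiring a pivotal tile

A set of cells is *pivotal* if making it all black gives $f=1$ and making it all white gives $f=0$. We transfer (4) from bugs to whole tiles. The argument combines ideas from arm separation (Kesten, 1987) and local modification (Aizenman & Grimmett, 1991).

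Let $\Lambda(u)$ be the square of side $2u$ cells concentric with tile $b$, and put $u_j=10\cdot3^j\ell$. The square $Z=\Lambda(u_{J+1})$ consists of $9^{J+1}$ tiles. Call $b$ *interior* if $Z$ lies in the maze.

**Lemma 11.** *There is an absolute $C_0$ such that for every $\tau>0$ there are $M$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ and let $b$ be interior. Then there are a set of bad colorings of $Z$, of probability at most $\tau^J$, and at most $MJ$ Markov kernels $\Psi_i$ on colorings of $Z$, such that:*

*(i) $\mathbb P\Psi_i\le M\eta^{-1}C_0^J\,\mathbb P$.*

*(ii) If $w$ is not bad and $b$ is pivotal in the maze $(w,\xi)$, where $\xi$ colors the complement of $Z$, then for some $i$ the bug in $b$ is pivotal in $(w',\xi)$ for every possible output $w'$ of $\Psi_i$ from $w$.*

*Proof.* **Good scales.** Choose $1\gg\delta_1\gg\delta_2\gg\delta_3$. For $u=u_j$, $1\le j\le J$, let $\Gamma$ be the ring of cells surrounding $\Lambda(u)$. Call $j$ *good* if, using only cells outside $\Lambda(u)$:

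- there is no arm from distance $\delta_1u$ to distance $u$ of a corner of $\Lambda(u)$;
- for $i=1,2$, no $x\in\Gamma$ at distance at least $\delta_1u$ from the corners has three disjoint arms, not all of one color, from distance $2\delta_{i+1}u$ to distance $\delta_iu/4$.

The latter arms lie in a half-plane. Cover $\Gamma$ by $O(1/\delta_{i+1})$ intervals and use (P1) and (1). The probability that $j$ is not good is at most

$$C\delta_1^c+C\sum_{i=1,2}\delta_{i+1}^{-1}(\delta_{i+1}/\delta_i)^{1+c}.$$

Choose the $\delta_i$ successively so that this is at most $\tau$, and then $\ell_0$ so that $\delta_3\ell_0\ge1000$. Different $j$ depend on disjoint annuli. Call $w$ bad if no $j$ is good.

**Four separated endpoints.** Let $j$ be good and $b$ pivotal. Then $\Lambda(u)$ is pivotal. Using paths outside $\Lambda(u)$, define four sets: the cells joined by black to the left side of the maze, by white to the top, by black to the right, and by white to the bottom. By pivotality and duality these sets are disjoint and all meet $\Gamma$. By goodness they avoid the $\delta_1u$-neighborhoods of the corners. By planarity their traces on $\Gamma$ lie in four disjoint arcs, in the stated cyclic order.

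Each trace has diameter greater than $\delta_2u$. Otherwise, take a cell $x$ in it and the half-annulus about $x$ with radii $2\delta_2u$ and $\delta_1u/4$. The set contains a crossing of this half-annulus, and no path of the same color in the half-annulus joins that crossing to $\Gamma$. Duality gives a crossing of the other color on each side of it. These three arms contradict goodness.

Let $x_1,\dots,x_4$ be the clockwise first cells of the four traces. Each arc between two of them contains a whole trace, so they are at least $\delta_2u/2$ apart. In the $i$th set choose a simple path $\gamma_i$ from its side of the maze to $x_i$. No chosen path of the opposite color comes within $\delta_3u$ of $x_i$. If one did, its two halves and $\gamma_i$ would be three arms from $2\delta_3u$ to $\delta_2u/4$.

**The kernels.** Use a grid of mesh $\lfloor\delta_3u/100\rfloor$. Around each $x_i$ draw a closed track of the color of $\gamma_i$, staying within $\delta_3u$ of $x_i$ and reaching into $\Lambda(u)$. From these four tracks, lead disjoint tracks inside $\Lambda(u)$ to the midpoints of the corresponding sides of $\Lambda(u/3)$. This is possible because the cyclic orders agree. Continue inward along the axes, with widths proportional to the distance from the center. End in the four ports, with tracks of width $\ell$ that traverse the bars and strips.

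This drawing has at most $C(\tau)+CJ$ rectangles. It can be chosen to depend only on $j$ and on the grid squares containing the $x_i$. So at most $C(\tau)J$ drawings are needed.

For each drawing, let $\Psi$ resample tile $b$ from $\mathbb P(\cdot\mid G_b)$ and then paint the drawing. This gives (i). By (B1) the output still has $\theta_b\in G_b$. For the drawing constructed above, the four paths $\gamma_i$ survive, and each is joined to the circuit around its endpoint. So the two bars are joined by black to the left and right sides of the maze. Likewise, the white parts of the two strips are joined to the top and bottom. If $z_b=1$, the maze has a black left-right crossing. If $z_b=0$, duality in $[-8,8]^2$ gives it a white top-bottom crossing. This proves (ii). ∎

**Lemma 12.** *For every $\alpha\in(0,1)$ one can choose $\ell_0$, depending only on $\alpha$, and $J$ with $3^J\le3N^{\alpha/2}$, so that*

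$$\sum_{b\ \mathrm{interior}}\mathbb E\big[\mathbb P(b\text{ pivotal}\mid Y)^2\big]\le C(\alpha)\,\eta^{-2}N^\alpha.\tag{5}$$

*Proof.* Fix $b$, and let $Y_{\rm out}$ be the observations outside $Z$. For a coloring $w$ of $Z$, let $\pi(w)$ be the probability given $Y_{\rm out}$ that $b$ is pivotal in $(w,I_{Z^c})$. Let $\kappa(w)$ be the corresponding probability that its bug is pivotal.

By Lemma 11(ii), $\pi\le\sum_i\Psi_i\kappa$ outside the bad set. Jensen's inequality, Cauchy–Schwarz and Lemma 11(i) give

$$\mathbb E\big[\mathbb P(b\text{ pivotal}\mid Y)^2\big]\le\mathbb E\,\pi(I_Z)^2\le\tau^J+M^3J^2C_0^J\eta^{-1}\,\mathbb E\,\kappa(I_Z)^2.$$

With probability $a(1-a)^{1/a-1}\ge a/e$, tile $b$ is the only active tile in $Z$. If it is also erased, then $\iota_b=\kappa(I_Z)$. The function $\kappa$ ignores $A_b$ and vanishes unless $\theta_b\in G_b$. Therefore

$$\mathbb E\iota_b^2\ge(2\eta a/e)\,\mathbb E\,\kappa(I_Z)^2.$$

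Sum over $b$ and use (4). The left side of (5) is at most $N^2\tau^J+C(\tau)\eta^{-2}C_1^J$, where $C_1\ge9$ is absolute. Take $J=\lceil\alpha\log N/\log C_1\rceil$ and $\tau=C_1^{-2/\alpha}$. ∎

### 6.3 Total neglect

We use the orthogonal decomposition on a product space (O'Donnell, 2014, Chapter 8). Write $f=\sum_Sf_S$ in the variables $I_b$ and $F=\sum_SF_S$ in the variables $Y_b$, where $S$ runs over sets of tiles. The pairs $(I_b,Y_b)$ are independent, so $F_S=\mathbb E[f_S\mid Y]$ and

$$\|F_S\|_2\le\|f_S\|_2.\tag{6}$$

We bound three contributions to $\operatorname{Var}F=\sum_{S\ne\emptyset}\|F_S\|_2^2$.

**Small sets.** We follow Schramm & Steif (2010). Choose a uniformly random column of cells and explore all black clusters that meet it, reading whole tiles. This determines $f$. A given tile is within $\ell\sqrt N$ of the column with probability $O(N^{-1/2})$. Otherwise it is read only if an arm reaches it from that distance. So every tile is read with probability at most $\delta=CN^{-5\alpha}$, for some absolute $\alpha\in(0,1)$. We use this $\alpha$ in Lemma 12.

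Let $\phi=\sum_{|S|=j}f_S$ with $j\ge1$, and let $\mathcal A$ denote the run of the exploration. Given $\mathcal A$, the unread tiles keep their law. The terms $f_S$ with $S$ unread form the degree-$j$ part of the restriction of $\phi$. Hence $\mathbb E\operatorname{Var}(\phi\mid\mathcal A)\ge(1-j\delta)\|\phi\|_2^2$, and

$$\|\phi\|_2^2=\mathbb E\big[f\,\mathbb E[\phi\mid\mathcal A]\big]\le\sqrt{j\delta}\,\|\phi\|_2.$$

With $d=N^{2\alpha}$ we obtain

$$\sum_{0<|S|\le d}\|f_S\|_2^2\le d^2\delta\le CN^{-\alpha}.\tag{7}$$

**Sets that meet the boundary.** The non-interior tiles lie in a layer of width $w\le C\ell N^{\alpha/2}$ along the edge of the maze. Partition this layer into boxes with sides between $w$ and $2w$. By the Efron–Stein inequality, the sum of $\|f_S\|_2^2$ over sets $S$ containing a non-interior tile is at most the expected number of pivotal boxes.

A pivotal box away from the corners sends disjoint arms, not all of one color, to the other three sides of the maze. For the $i$th box from the nearest corner, apply (1) up to distance $ciw$. Independently, apply the one-arm bound about that corner from distance $Ciw$ to $L/2$. Either estimate may be omitted when its range is empty. The box is thus pivotal with probability at most $Ci^{-1-c}(iw/L)^{c/2}$. Summing over $i$ gives

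$$\sum_{S\text{ contains a non-interior tile}}\|f_S\|_2^2\le C(w/L)^{c/2}\le CN^{-c/4}.\tag{8}$$

**Large interior sets.** Given all observations other than $Y_b$, the value of $F$ lies between the conditional crossing probabilities with $b$ all white and with $b$ all black. Their difference is $\mathbb P(b\text{ pivotal}\mid Y)$. As in Ahlberg et al. (2016), this gives

$$\sum_{S\ni b}\|F_S\|_2^2\le\mathbb E\big[\mathbb P(b\text{ pivotal}\mid Y)^2\big].$$

By (5),

$$\sum_{S\text{ interior},\ |S|>d}\|F_S\|_2^2\le\frac{C\eta^{-2}N^\alpha}{d}=C\eta^{-2}N^{-\alpha}.\tag{9}$$

Combining (6)–(9) yields

$$\operatorname{Var}F\le C\eta^{-2}N^{-c}.\tag{10}$$

With Lemma 10 this proves Proposition 9, and so completes the proofs of Theorems 2 and 3. ∎

## 7 Conclusions

Critical mazes look alike at all scales, yet no finite-state local rule can carry their connectivity through all scales. The best rule with $k$ bits per site works up to size $e^{ck^2}$, and every such rule is uninformative beyond $e^{Ck^2}$. So successful extrapolation over a wide range of sizes is compatible with eventual failure. Overlapping filters are essential to this wide range, since without them the limit is polynomial in $k$.

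Rare events, bugs and neglect thus arise in every narrow pooling network, however it is trained. The results concern features of finite precision, and the constants have not been optimized for practical sizes. Theorem 1 counts the bits passed between layers and does not bound the cost of evaluating the local rule. It remains open whether gradient descent finds a rule of optimal width, and whether the depth bound in Corollary 4(c) is sharp at fixed width.

## Appendix: Point-to-point Maze-testing

Let $g$ indicate that a black path joins the central $2\times2$ square to a fixed $2\times2$ square at distance $L/4$. Following Ringel & de Bem (2018), divide the error probability by $\mathbb Eg$. The constant answer "unsolvable" then has normalized error $1$.

**Corollary 13.** *As $L\to\infty$, pyramids of bounded kernel radius and width $C\sqrt{\log L}$ achieve normalized error $o(1)$. For each fixed kernel radius there is $c>0$ such that every pyramid of width at most $c\sqrt{\log L}$ has normalized error at least $1-o(1)$.*

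*Proof.* For the first claim, give each mark two flags that record which end squares it meets. The rule of Lemma 5 updates them. At stride $L/32$, form the graph of that lemma with $U$ the whole maze. A cluster that meets both end squares fits in no window, so all its local pieces $D_x$ are marks. Thus $g=1$ exactly when some component carries both flags. The error is at most $CL^2e^{-ck^2}$, while $\mathbb Eg\ge L^{-C}$ by (P1) and Harris.

For the second claim, use the bugs of Sec. 5.2 at the least stride $r\ge Ck$. Make the tiles that meet the end squares inactive. The proofs of Lemmas 8 and 10 then apply to $g$. Writing $g_T=\mathbb E[g\mid T]$ and $g_Y=\mathbb E[g\mid Y]$, they give $\mathbb Eg_T^2\le\mathbb Eg_Y^2$.

Fix $n$. Take $n$ disjoint square annuli about the center, with inner radii $4^{-i}L/16$ for $1\le i\le n$ and outer radii twice as large, rounded to whole tiles. Each contains four rectangles of whole tiles whose lengthwise white crossings form a circuit.

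The proof of (10) applies to the crossing of each rectangle, with constants depending on $n$. It used only that both sides are of order $L$, and the tracks of Lemma 11 can be twisted by a quarter turn for a vertical crossing. Hence, outside an event $B$ of probability $o(1)$, all $4n$ white crossings have probability at least some absolute $c'>0$ given $Y$. These crossings are decreasing functions of the erased bits. By Harris' inequality and independence between annuli, $g_Y\le(1-c'^4)^n$ outside $B$.

The event $B$ depends only on tiles in the annuli. If $g=1$, both end squares have black arms to distance $4^{-n}L/100$. This two-arm event is independent of $B$, and by (P1) and Harris it has probability at most $C(n)\mathbb Eg$. Therefore

$$\mathbb Eg_Y^2=\mathbb E[g\,g_Y]\le\big((1-c'^4)^n+C(n)\mathbb P(B)\big)\,\mathbb Eg.$$

Letting $L\to\infty$ and then $n\to\infty$ gives $\mathbb Eg_T^2=o(\mathbb Eg)$. Every classifier based on $T$ has error at least

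$$\mathbb E\min\{g_T,1-g_T\}\ge\mathbb Eg-\mathbb Eg_T^2=(1-o(1))\,\mathbb Eg.\qquad∎$$
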